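# Synthetic Blips in Mean Square: A Short Proof of Identification and Consistency

Claude

*Autonomous unpublished manuscript*

**Abstract.** Agarwal, Han, Saha, Syrgkanis and Yoon identify the mean outcome of any unit under any treatment sequence in an additive latent factor model, and prove a consistency rate for a recursive estimator built from principal component regressions. We give a short, self-contained proof based on two observations. First, leaving out a donor is a perturbation of the same order as the noise bound, so all regressions on a donor set approximate a single pseudoinverse. Second, the resulting weights act boundedly when errors are measured in mean square over donors. One inequality then covers every step of the recursion. The only outside results we use are Weyl's inequality and the standard norm bound for a sub-Gaussian matrix. The proof also improves the rate: for bounded rank the error is $O_p(p^{-1/2}+\alpha^{-1/2})$, where $p$ is the number of covariates and $\alpha$ is the smallest donor-set size.

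## 1 Introduction

When treatments are assigned repeatedly and in response to past outcomes, few units share a whole treatment path, and synthetic control methods run short of donors. Agarwal, Han, Saha, Syrgkanis and Yoon (2026), henceforth AHSSY, address this by splitting a mean outcome into a baseline and one *blip effect* per period. They recover the blips backward in time, each from its own donor set. Their main result has two parts: an identification formula (their Theorem V.1) and a consistency rate for the associated `SBE-PCR` estimator (their Theorem V.2). We prove both.

Almost all of the difficulty is in consistency. The original proof imports three lemmas on principal component regression (PCR), and the proof of a further theorem, from Agarwal, Shah and Shen (2020a). It applies them to each leave-one-out regression and takes a union bound. It then carries the largest error over donors through the recursion, treating donors and non-donors separately at every stage.

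We make two changes.

1. **We leave a donor out by setting its column to zero.** This moves the mean covariate matrix by at most $\sqrt p$ in operator norm, which the noise bound already allows. A single event and a classical identity for pseudoinverses therefore control all regressions on a donor set.
2. **We measure errors in mean square over donors.** The donor covariate matrices share a column space and are well conditioned. The population weights therefore carry errors from one donor set to another at a constant cost.

The result is one inequality, Lemma 2, which we apply twice per period.

| | AHSSY | This paper |
|---|---|---|
| Facts about PCR | Three lemmas and a proof, imported | One matrix identity, proved here |
| Leave-one-out | One analysis per donor, union bound | One event per donor set |
| Error tracked | Maximum over donors | Mean square over donors |
| Rate for bounded rank | $\sqrt{\log(p\pi)}\,(p^{-1/4}+\alpha^{-1/2}+\pi^{1/2}p^{-3/2})$ | $p^{-1/2}+\alpha^{-1/2}$ |

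*Table 1: The two consistency proofs. Here $\pi$ is the largest donor-set size.*

Section 2 states the model and the identification theorem. Section 3 states the algorithm and the consistency theorem, and Section 4 concludes. The Appendix treats the time-invariant variant. All proofs are in the Supplemental Appendix (SA).

### 1.1 Related Work

**Synthetic controls and PCR.** Synthetic controls originate with Abadie and Gardeazabal (2003) and Abadie, Diamond and Hainmueller (2010). The PCR theory behind AHSSY's proof is due to Agarwal, Shah and Shen (2020a, 2020b), and a fourth-root term like the one in Table 1 also appears in Agarwal, Dahleh, Shah and Shen (2026). Shen (2026, Theorem 2) obtains the square-root rate for the weights of a single regression. Our bound (A.7) matches that rate up to a logarithm, so the single-regression rate is not new. Inserting Shen's theorem into AHSSY's argument would sharpen their bound, but would keep the separate leave-one-out analyses and the entrywise recursion. Our contribution is to remove these.

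**Perturbation and error propagation.** Lemma 1 is Wedin's (1973) decomposition applied to a truncated singular value decomposition; see also Stewart (1977). Shah, Song, Xu and Yang (2020) use pseudoinverse-based matrix estimates inside a dynamic program and track entrywise errors. Replacing the maximum norm by weighted $L^p$ norms is familiar in approximate dynamic programming (Munos, 2007).

**Structural nested models.** The telescoping argument for identification goes back to Robins (see Robins, 2004), and AHSSY use it. For that part we only merge their cases into one.

### 1.2 Setting and Notation

**Notation.** We write $[N]=\{1,\dots,N\}$, and $f_I$ for the restriction of $f\in\mathbb R^N$ to $I\subseteq[N]$. The norm $\|\cdot\|$ is Euclidean for vectors and the operator norm for matrices. A matrix $M$ has Frobenius norm $\|M\|_F$, singular values $s_1(M)\ge s_2(M)\ge\cdots$, pseudoinverse $M^+$, and rank-$k$ truncated singular value decomposition $[M]_k$. The symbols $\lesssim$ and $\asymp$ hide constants depending only on $A,q,K,c,c'$ below.

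**Setup.** Unit $n\in[N]$ receives actions $\bar D_n=(D_{n,1},\dots,D_{n,T})\in[A]^T$, of which $\bar D_n^t$ denotes the first $t$. The control action at time $t$ is $0_t\in[A]$. We put $\bar 0^t=(0_1,\dots,0_t)$ and $\underline 0^t=(0_t,\dots,0_T)$. The potential outcome at time $T$ under $\bar d\in[A]^T$ is $Y_n^{(\bar d)}$, and we observe $Y_n=Y_n^{(\bar D_n)}$.

**Goal.** Everything is conditional on the latent factors, which we treat as deterministic. The target is $\mathbb E[Y_n^{(\bar d)}]$.

## 2 Identification: The Additive Factor Model

### 2.1 Model and Donor Sets

The bracketed labels give AHSSY's numbering.

**Assumption 1 (Linear time-varying factor model [1, V.3]).** There are $\psi_n^{T,t},w_d\in\mathbb R^m$ such that
$$Y_n^{(\bar d)}=\sum_{t=1}^T\langle\psi_n^{T,t},w_{d_t}\rangle+\varepsilon_n^{(\bar d)},\qquad \mathbb E[\varepsilon_n^{(\bar d)}]=0 .$$

**Baselines and blips.** Define
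$$b_n=\sum_{t=1}^T\langle\psi_n^{T,t},w_{0_t}\rangle,\qquad \gamma_{n,t}(d)=\langle\psi_n^{T,t},w_d-w_{0_t}\rangle .$$
Both are linear functions of $v_n=(\psi_n^{T,1},\dots,\psi_n^{T,T})$. Let $\varepsilon_n=\varepsilon_n^{(\bar D_n)}$. Dropping the unit index gives vectors $Y,b,\gamma_t(d),\varepsilon\in\mathbb R^N$.

**Donor sets.** The set $\mathcal I_t^d$ consists of the units $j$ for which
$$\text{(i) }\ \bar D_j^t=(\bar 0^{t-1},d),\qquad \text{(ii) }\ \mathbb E\big[\varepsilon_j^{(\bar 0^T)}\mid \bar D_j^t=(\bar 0^{t-1},d)\big]=0 .$$
Condition (ii) concerns the law of unit $j$ and is not random. We write $\mathcal I_T^0$ for $\mathcal I_T^{0_T}$.

**Assumption 2 (Well-supported factors [V.4]).** For each unit $n$ and donor set $I$, there are weights with $v_n=\sum_{j\in I}\beta_j^{n,I}v_j$.

**Assumption 3 (Sequential mean exogeneity [V.5]).** For all $n$ and $t$,
$$\mathbb E\big[\varepsilon_n^{(\bar D_n^t,\underline 0^{t+1})}-\varepsilon_n^{(\bar D_n^{t-1},\underline 0^{t})}\mid\bar D_n^t\big]=0 .$$

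### 2.2 Identification

**Theorem 1 (AHSSY, Theorem V.1).** *Under Assumptions 1–3,*
$$\mathbb E[Y_n^{(\bar d)}]=b_n+\sum_{t=1}^T\gamma_{n,t}(d_t).\tag{2.1}$$
*For donors, and all $t\in[T]$ and $d\in[A]$,*
$$b_j=\mathbb E[Y_j\mid j\in\mathcal I_T^0],\qquad \gamma_{j,t}(d)=\mathbb E\Big[Y_j-\sum_{\ell>t}\gamma_{j,\ell}(D_{j,\ell})\,\Big|\,j\in\mathcal I_t^d\Big]-b_j .\tag{2.2}$$
*For every unit $i$,*
$$b_i=\sum_{j\in\mathcal I_T^0}\beta_j^{i,\mathcal I_T^0}\,b_j,\qquad \gamma_{i,t}(d)=\sum_{j\in\mathcal I_t^d}\beta_j^{i,\mathcal I_t^d}\,\gamma_{j,t}(d).\tag{2.3}$$

**Interpretation.** Alternating (2.2) and (2.3) yields first the baselines, then the blips at time $T$, then those at time $T-1$, and so on. The proof is in SA A.1.

## 3 Estimation: The `SBE-PCR` Algorithm

### 3.1 The Algorithm

**Assumption 4 (Covariates and noise [6, 8; see Remark 1]).** We observe $X_n=x_n+e_n\in\mathbb R^p$, where $x_n=Rv_n$ for a latent matrix $R$. For a constant $K$:

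- (i) The entries of $e_1,\dots,e_N$ are centered, have $\psi_2$-norm at most $K$, and are independent of each other and of everything else.
- (ii) The pairs $\big(\bar D_n,(\varepsilon_n^{(\bar d)})_{\bar d}\big)$ are independent across $n$, and $\mathbb E[(\varepsilon_n^{(\bar d)})^2\mid\bar D_n]\le K^2$.
- (iii) The entries of $x_n$ and the means $\mathbb E[Y_n^{(\bar d)}]$ lie in $[-1,1]$.

For a donor set $I$, let $X_I$ and $M_I$ be the $p\times|I|$ matrices with columns $X_j$ and $x_j$, $j\in I$. By Assumption 2, every $M_I$ has column space $\operatorname{span}\{x_1,\dots,x_N\}$. Let $k$ be its dimension.

Let $X_I^{(i)}$ be $X_I$ with column $i$ set to zero if $i\in I$, and $X_I$ itself otherwise. The PCR weights of unit $i$, and the linear map they define on $\mathbb R^N$, are
$$\hat\omega_i=[X_I^{(i)}]_k^+\,X_i,\qquad (\widehat W_Iy)_i=\langle\hat\omega_i,y_I\rangle .$$
For $i\notin I$ these are AHSSY's weights $\hat\beta^{i,I}$. For $i\in I$ they are AHSSY's leave-one-out weights $\hat\phi^{i,I}$ with a zero inserted at position $i$. (Their Assumption V.7 makes every leave-one-out rank equal to $k$.)

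The algorithm first estimates a quantity for donors and then extends it to the other units. Let $\operatorname{Ext}_I(g)$ be the vector equal to $g$ on $I$ and to $\widehat W_Ig$ off $I$. Given a lag length $0\le q<T$, AHSSY's estimator is as follows.

**Step 1: Baseline.** With $I=\mathcal I_T^0$, set $\hat b=\operatorname{Ext}_I(\widehat W_IY)$.

**Step 2: Terminal blips.** With $I=\mathcal I_T^d$, set $\hat\gamma_T(d)=\operatorname{Ext}_I(\widehat W_IY-\hat b)$.

**Step 3: Earlier blips.** For $t=T-1,\dots,T-q$ and $I=\mathcal I_t^d$, set
$$\hat\gamma_t(d)=\operatorname{Ext}_I(\widehat W_Iy),\qquad y_j=Y_j-\hat b_j-\sum_{\ell>t}\hat\gamma_{j,\ell}(D_{j,\ell}).$$

**Step 4: Target.** Set $\widehat{\mathbb E}[Y_n^{(\bar d)}]=\hat b_n+\sum_{t=T-q}^T\hat\gamma_{n,t}(d_t)$.

### 3.2 Consistency of the Estimator

**Assumption 5 (Balanced spectrum and row-space inclusion [V.9]).** There are constants $c,c'>0$ such that, for each $I=\mathcal I_t^d$:

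- (i) $\|M_I\|_F^2\ge c'p|I|$ and $s_k(M_I)\ge c\,s_1(M_I)$;
- (ii) $b_I$ and $(b+\gamma_t(d))_I$ lie in the row space of $M_I$.

AHSSY state (ii) for the conditional means $\mathbb E[Y_j^{(\bar D_j^\ell,\underline 0^{\ell+1})}\mid j\in I]$ with $\ell\in\{t-1,t\}$. By (A.2) below, these are exactly $b_j$ and $b_j+\gamma_{j,t}(d)$. We do not need their leave-one-out versions of this assumption.

**Assumption 6 (Fixed lag [10]).** $\psi_n^{T,t}=0$ for $t<T-q$.

Fix a target $(n,\bar d)$. Let $\mathcal J$ be the family of donor sets that the algorithm uses: $\mathcal I_T^0$, $\mathcal I_{T-q}^{d_{T-q}}$, and $\mathcal I_t^a$ for $t>T-q$ and $a\in[A]$. Let $\alpha$ and $\pi$ be their smallest and largest sizes, and let $\nu=\min\{p,\alpha\}$.

As in AHSSY, limits are taken as $\nu\to\infty$ with $A$, $q$ and the constants fixed, while $T$ and $N$ may grow. Assumption 6 gives $k\le m(q+1)$, so $k$ is bounded when the factor dimension $m$ is fixed. We also allow $m$ to grow, provided $k=o(\nu)$; see Remark 2.

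**Theorem 2.** *Under Assumptions 1–6, conditional on the donor sets, for every $n\in[N]$ and $\bar d\in[A]^T$,*
$$\widehat{\mathbb E}[Y_n^{(\bar d)}]-\mathbb E[Y_n^{(\bar d)}]=O_p\bigg(\frac{k^{3/2}}{\sqrt\nu}\Big(1+\frac{k}{\sqrt\nu}\Big)^{2q+2}\bigg).\tag{3.1}$$

The proof is in SA A.2–A.3.

**Comparison with Theorem V.2.** Conditioning on the donor sets is the same as conditioning on the donor-defining histories. Under that conditioning, AHSSY's rate is
$$\sqrt{\log(p\pi)}\left(\frac{k^{q+7/4}}{p^{1/4}}+k^{q+3}\max\Big\{\frac{\sqrt\pi}{p^{3/2}},\frac1{\sqrt{\alpha-1}},\frac1{\sqrt p}\Big\}\right).\tag{3.2}$$
Since $k\le\nu$, we have $1+k/\sqrt\nu\le2\sqrt k$, so (3.1) is $O_p(k^{q+5/2}/\sqrt\nu)$. The rate (3.2) is at least $k^{q+3}/\sqrt\nu$. Hence Theorem 2 implies their Theorem V.2.

Theorem 2 also removes their condition $p/\pi^{1/3}\to\infty$ for consistency. When $k^2=O(\nu)$, the power of $k$ no longer depends on the lag length. Taking $q=T-1$ covers fixed $T$ with no lag restriction.

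**Remark 1 (Independence across units).** AHSSY impose the independence in Assumption 4(ii) within their proof (their SA D.4, item 0). It cannot be replaced by independence given all treatments, which is what their Assumption 8 states. For example, take $T=2$, $q=1$, actions $\{0,1\}$, identical unit factors, zero mean outcomes, and $X_n=(1,\dots,1)$. Let $S$ be one fair random sign, and let three groups follow the paths $(0,0)$, $(0,1)$ and $(1,\mathbf 1\{S=1\})$. Give the third group terminal error $S$ and the others zero. Given the treatments the errors are constants, hence independent. Yet $\hat\gamma_{n,1}(1)=S$ at every sample size, while $\gamma_{n,1}(1)=0$.

**Remark 2 (Growing rank).** The condition $k=o(\nu)$ is weaker than what the original proof requires. That proof absorbs "Term b" into "Term a" in its rate-transfer lemma, under growth conditions acknowledged in a footnote. The step needs $k\log^2(p|I|)=O(p)$ and $k^2\log(p|I|)=O(|I|)$, which force $k=o(\nu)$. The condition also holds along every sequence on which (3.2) stays bounded.

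## 4 Conclusion

Every step of `SBE-PCR` applies an estimated linear map to a signal plus errors. The population version of that map fixes the signal, averages out independent noise, and is bounded in mean square over donors. The estimated map is close to it. These four facts give consistency.

## Appendix: The Time-Invariant Model

AHSSY also study a linear time-invariant (LTI) variant with a constant control action $\tilde0$. At every date $t$,
$$Y_{n,t}^{(\bar d^t)}=\sum_{\ell\le t}\langle\psi_n^{t-\ell},w_{d_\ell}\rangle+\varepsilon_{n,t}^{(\bar d^t)} .$$
The baseline at date $t$ is $b_{n,t}=\sum_{\ell<t}\langle\psi_n^\ell,w_{\tilde0}\rangle$, and the lag-$\ell$ blip is $\tilde\gamma_{n,\ell}(d)=\langle\psi_n^\ell,w_d-w_{\tilde0}\rangle$. The set $\mathcal I_t^0$ contains the units under control through $t$ that satisfy donor condition (ii) for the outcome at date $t$. The set $\mathcal I^d$ contains the units that leave control for $d$ at their own date $t_j^*$ and satisfy condition (ii) for all outcome dates from $t_j^*$ on.

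The LTI assumptions are as follows.

- Assumptions 1, 3 and 4 hold at every outcome date, and Assumption 6 reads $\psi_n^\ell=0$ for $\ell>q$.
- Assumptions 2 and 5(i) hold for the sets $\mathcal I_t^0$ and $\mathcal I^d$.
- Assumption 5(ii) holds for $b_{\cdot,t}$ on $\mathcal I_t^0$ and for $\tilde\gamma_\ell(d)$ on $\mathcal I^d$.

The estimator sets $\hat b_{\cdot,t}=\operatorname{Ext}_I(\widehat W_IY_{\cdot,t})$ with $I=\mathcal I_t^0$. For $\ell=0,\dots,q$ and $I=\mathcal I^d$, it estimates $\tilde\gamma_\ell(d)$ by
$$\check\gamma_\ell(d)=\operatorname{Ext}_I(\widehat W_Iy),\qquad y_j=Y_{j,t_j^*+\ell}-\hat b_{j,t_j^*+\ell}-\sum_{h<\ell}\check\gamma_{j,h}(D_{j,t_j^*+\ell-h}).$$
It returns $\hat b_{n,T}+\sum_{\ell\le q}\check\gamma_{n,\ell}(d_{T-\ell})$.

AHSSY's consistency proof for this model uses three further conditions, which we assume explicitly. The sets $\mathcal I_t^0$ are nested. Donors in $\mathcal I^d$ have $t_j^*+q\le T$. The donor outcome errors that enter the estimator remain centered given all donor-defining histories.

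**Theorem 3.** *(a) Under the LTI Assumptions 1–3, $\mathbb E[Y_{n,T}^{(\bar d)}]=b_{n,T}+\sum_t\tilde\gamma_{n,T-t}(d_t)$ and $b_{j,t}=\mathbb E[Y_{j,t}\mid j\in\mathcal I_t^0]$. For $t+\ell\le T$,*
$$\tilde\gamma_{j,\ell}(d)=\mathbb E\Big[Y_{j,t+\ell}-\sum_{h<\ell}\tilde\gamma_{j,h}(D_{j,t+\ell-h})\,\Big|\,j\in\mathcal I^d,\ t_j^*=t\Big]-b_{j,t+\ell}.$$
*Baselines and blips extend to all units as in (2.3).*

*(b) Under all the conditions of this appendix, and given the donor-defining histories, the estimation error is $O_p\big(k^2\nu^{-1/2}(1+k\nu^{-1/2})^{2q+2}\big)$. Here $\nu$ is the minimum of $p$ and the sizes of the donor sets used.*

Part (a) is AHSSY's Theorem I.1. The bound in (b) is $O_p(k^{q+3}/\sqrt\nu)$, which is below the rate in their Theorem I.2. The proof is in SA B.

---

# Supplemental Appendix

## A Proofs for the Time-Varying Model

### A.1 Proof of Theorem 1

Assumption 1 says that $Y_n^{(\bar d)}=b_n+\sum_t\gamma_{n,t}(d_t)+\varepsilon_n^{(\bar d)}$, which gives (2.1). Since $\gamma_{j,\ell}(0_\ell)=0$, it also gives
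$$Y_j=b_j+\gamma_{j,t}(d)+\sum_{\ell>t}\gamma_{j,\ell}(D_{j,\ell})+\varepsilon_j\qquad(j\in\mathcal I_t^d).\tag{A.1}$$
We claim that
$$\mathbb E\big[\varepsilon_j^{(\bar D_j^\ell,\underline 0^{\ell+1})}\mid j\in\mathcal I_t^d\big]=0\qquad(t-1\le\ell\le T).\tag{A.2}$$
For $\ell=t-1$ this is donor condition (ii). For $\ell\ge t$, the event $\{j\in\mathcal I_t^d\}$ is determined by $\bar D_j^\ell$, so by Assumption 3 the mean does not change from $\ell-1$ to $\ell$.

The case $\ell=T$ says that $\varepsilon_j$ has conditional mean zero. Taking means in (A.1) therefore gives (2.2); the baseline formula is the case $(t,d)=(T,0_T)$. Finally, (2.3) follows from Assumption 2 by linearity in $v_i$. ∎

### A.2 Preliminary Results for Theorem 2

We use two standard facts.

- **Weyl's inequality.** For matrices of the same size, $|s_i(Z)-s_i(M)|\le\|Z-M\|$ for all $i$.
- **Sub-Gaussian matrices** (Vershynin, 2018, Theorem 4.4.5). If a $p\times r$ matrix has independent centered entries of $\psi_2$-norm at most $K$, then its operator norm is at most $C_0K(\sqrt p+\sqrt r)$ with probability at least $1-2e^{-p-r}$. Here $C_0$ is an absolute constant.

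**Lemma 1 (Pseudoinverse perturbation, after Wedin).** *Let $M$ have rank $k$, let $s=s_k(M)$, and suppose $\|Z-M\|\le\tau\le s/2$. Then $B=[Z]_k$ satisfies $\|B^+\|\le2/s$ and $\|B^+-M^+\|\le14\tau/s^2$.*

*Proof.* By Weyl's inequality, $s_k(Z)\ge s/2$ and $\|B-Z\|=s_{k+1}(Z)\le\tau$. So $\|B^+\|\le2/s$, and $H=B-M$ has norm at most $2\tau$. We have
$$B^+-M^+=-B^+HM^++B^+(B^+)^{\top}H^\top(\mathrm{Id}-MM^+)+(\mathrm{Id}-B^+B)H^\top(M^+)^{\top}M^+ .$$
Indeed, the last two terms equal $B^+(\mathrm{Id}-MM^+)$ and $-(\mathrm{Id}-B^+B)M^+$, and expanding gives the identity. The matrices $\mathrm{Id}-MM^+$ and $\mathrm{Id}-B^+B$ are orthogonal projections, so the norm is at most $2\tau(2+4+1)/s^2$. ∎

**Conditioning.** From now on we condition on all donor sets. This does not change the law of the $e_i$. It conditions each unit only on its own actions, so by Assumption 4(ii) the $\varepsilon_j$ remain independent, with second moments at most $K^2$.

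Donors' errors also remain centered. To see this, fix $j$. Any two events of the form $\{j\in\mathcal I_t^d\}$ are nested or disjoint. By (A.2), $\mathbb E[\varepsilon_j\mathbf 1_F\mathbf 1_{F'}]=0$ whenever $F$ is such an event and $F'$ is such an event or the whole space. These events $F'$, together with $\emptyset$, form a $\pi$-system. Hence $\varepsilon_j\mathbf 1_F$ has mean zero given the $\sigma$-field they generate.

**A seminorm.** Fix the target unit $n$, and put
$$\|f\|_*^2=\frac{f_n^2}{k}+\sum_{J\in\mathcal J}\frac{\|f_J\|^2}{|J|},\qquad \delta=\frac{k}{\sqrt\nu},\qquad L=1+\delta .$$
This seminorm is nondecreasing in each $|f_i|$. Since $|\mathcal J|\le Aq+2$, every random vector $f$ satisfies
$$\mathbb E\|f\|_*^2\lesssim\max_i\mathbb E f_i^2 .\tag{A.3}$$
For a donor set $J$, we have $c'p|J|\le\|M_J\|_F^2\le p|J|$, and the $k$ nonzero singular values of $M_J$ are comparable. Therefore
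$$s_1(M_J)^2\asymp s_k(M_J)^2\asymp p|J|/k .\tag{A.4}$$
Together with $\|x_n\|^2\le p$, this gives for every $u\in\mathbb R^p$
$$\big\|(\langle x_i,u\rangle)_{i\in[N]}\big\|_*^2=\frac{\langle x_n,u\rangle^2}{k}+\sum_{J\in\mathcal J}\frac{\|M_J^\top u\|^2}{|J|}\lesssim\frac pk\|u\|^2 .\tag{A.5}$$

**Lemma 2 (One step).** *Let $I=\mathcal I_t^d\in\mathcal J$. Let $f$ be $b$, $\gamma_t(d)$ or their sum, and let $\zeta$ be $0$ or $\varepsilon$. Suppose $y=f+\zeta+\eta$ on $I$, where $\eta$ is any random vector with $\|\eta\|_*=O_p(\rho)$. Then*
$$\|\widehat W_Iy-f\|_*=O_p(\delta+L\rho).$$

*Proof.* Write $M=M_I$ and $s=s_k(M)$. Define population weights $\omega_i=M^+x_i$ and the map $(Wg)_i=\langle\omega_i,g_I\rangle$. These weights leave no unit out.

*The map $W$ fixes $f$.* By Assumption 5(ii), $f_I=M^\top\xi$ for some $\xi$. The difference $f_i-\langle x_i,\xi\rangle$ is a linear function of $v_i$ that vanishes for $i\in I$. By Assumption 2 it vanishes for all $i$. Since $x_i$ lies in the column space of $M$, we get $(Wf)_i=\langle MM^+x_i,\xi\rangle=f_i$.

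*The map $W$ is bounded and averages out noise.* Apply (A.5) with $u=(M^+)^\top g_I$, and then (A.4). For any vector $g$, and for the independent centered errors $\varepsilon_I$, this gives
$$\|Wg\|_*^2\lesssim\frac{p\,\|g_I\|^2}{k s^2}\lesssim\|g\|_*^2,\qquad \mathbb E\|W\varepsilon\|_*^2\lesssim\frac pk\|M^+\|_F^2\le\frac{p}{s^2}\lesssim\delta^2 .\tag{A.6}$$

*The map $\widehat W_I$ is close to $W$.* Let $G_I$ be the event $\|X_I-M\|\le C_0K(\sqrt p+\sqrt{|I|})$, whose probability tends to one. For $i\in I$, the matrix $X_I^{(i)}-M$ is $X_I-M$ with column $i$ replaced by $-x_i$. Zeroing a column does not increase the operator norm, and $\|x_i\|\le\sqrt p$. So on $G_I$, for all $i\in[N]$ at once,
$$\|X_I^{(i)}-M\|\le\tau:=(C_0K+1)(\sqrt p+\sqrt{|I|}).$$
By (A.4), $\tau^2/s^2\lesssim k/\nu\to0$, so Lemma 1 applies for large $\nu$. Write
$$\hat\omega_i-\omega_i=\big([X_I^{(i)}]_k^+-M^+\big)X_i+M^+e_i ,$$
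and define $r_i=\sqrt{|I|}\,\big(14\tau s^{-2}\|X_i\|+\|M^+e_i\|\big)$. We have $\mathbb E\|X_i\|^2\lesssim p$ and $\mathbb E\|M^+e_i\|^2\lesssim\|M^+\|_F^2\le k/s^2$. Hence
$$\sqrt{|I|}\,\|\hat\omega_i-\omega_i\|\le r_i\ \text{ on }G_I,\qquad \mathbb E r_i^2\lesssim\frac{p|I|}{s^2}\cdot\frac{\tau^2}{s^2}+\frac{k|I|}{s^2}\lesssim\frac{k^2}{\nu}=\delta^2 .\tag{A.7}$$
By Cauchy–Schwarz, on $G_I$ every vector $g$ satisfies $|((\widehat W_I-W)g)_i|\le r_i\|g\|_*$. Thus $\|(\widehat W_I-W)g\|_*\le\|r\|_*\|g\|_*$, and $\|r\|_*=O_p(\delta)$ by (A.3).

*Combining the bounds.* Since $Wf=f$,
$$\widehat W_Iy-f=(\widehat W_I-W)(f+\zeta+\eta)+W\zeta+W\eta .$$
We have $|f_i|\le2$ by Assumption 4(iii), so $\|f+\zeta\|_*=O_p(1)$ by (A.3). The three terms have seminorms $O_p(\delta+\delta\rho)$, $O_p(\delta)$ and $O_p(\rho)$. ∎

### A.3 Proof of Theorem 2

Each coordinate of $\operatorname{Ext}_I(g)$ is the corresponding coordinate of $g$ or of $\widehat W_Ig$. So Lemma 2, with $\zeta=0$ and $\eta=g-f$, gives for any $\rho\ge\delta$
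$$\|g-f\|_*=O_p(\rho)\quad\Longrightarrow\quad\|\operatorname{Ext}_I(g)-f\|_*=O_p(L\rho).\tag{A.8}$$

**1. Baseline.** On $I=\mathcal I_T^0$, (A.1) reads $Y=b+\varepsilon$. Lemma 2 and (A.8) give $\|\hat b-b\|_*=O_p(\delta L)$.

**2. Terminal blips.** On $I=\mathcal I_T^d$, (A.1) reads $Y=b+\gamma_T(d)+\varepsilon$. Lemma 2 and the baseline bound give $\|\widehat W_IY-\hat b-\gamma_T(d)\|_*=O_p(\delta L)$. By (A.8), $\|\hat\gamma_T(d)-\gamma_T(d)\|_*=O_p(\delta L^2)$.

**3. Earlier blips.** We show by backward induction that, whenever $\mathcal I_t^d\in\mathcal J$,
$$\|\hat\gamma_t(d)-\gamma_t(d)\|_*=O_p\big(\delta L^{2(T-t)+2}\big).$$
The case $t=T$ is done. For $t<T$, (A.1) shows that the input to Step 3 equals $\gamma_t(d)+\varepsilon+\eta$ on $\mathcal I_t^d$, where
$$|\eta_j|\le|\hat b_j-b_j|+\sum_{\ell>t}\sum_{a\in[A]}|\hat\gamma_{j,\ell}(a)-\gamma_{j,\ell}(a)| .$$
This bound holds however the later actions were chosen. It has at most $Aq+1$ terms, so $\|\eta\|_*=O_p(\delta L^{2(T-t)})$. Lemma 2 and (A.8) each cost one factor of $L$, which completes the induction.

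**4. Target parameter.** By (2.1) and Assumption 6, the estimation error is coordinate $n$ of
$$\hat b-b+\sum_{t=T-q}^T\big(\hat\gamma_t(d_t)-\gamma_t(d_t)\big).$$
Since $|f_n|\le\sqrt k\,\|f\|_*$ for every $f$, the error is $O_p(\sqrt k\,\delta L^{2q+2})$. This is (3.1). ∎

## B Proof of Theorem 3

**1. Identification.** Apply the argument of SA A.1 with horizon $t$ for $b_{j,t}$, and with horizon $t+\ell$ and switching date $t$ for $\tilde\gamma_{j,\ell}(d)$. All baselines and blips are linear in $v_n$, so Assumption 2 extends them to every unit.

**2. Baselines.** The number of control sets may grow with $T$, so we bound second moments uniformly in $t$. Let $G=\bigcap_tG_{\mathcal I_t^0}$. Distinct nested sets have distinct sizes, so $\mathbb P(G^c)\le2e^{-p}\sum_{a\ge1}e^{-a}\to0$.

Fix $I=\mathcal I_t^0$, put $g=\widehat W_IY_{\cdot,t}$, and use the notation from the proof of Lemma 2. As there, $Wb_{\cdot,t}=b_{\cdot,t}$ and (A.7) holds. On $G_I$, for $j\in I$ and $i\notin I$,
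$$|g_j-b_{j,t}|\le r_j\frac{\|Y_{I,t}\|}{\sqrt{|I|}}+|\langle\omega_j,\varepsilon_{I,t}\rangle|,\qquad |\hat b_{i,t}-b_{i,t}|\le\frac2s\|X_i\|\,\|g_I-b_{I,t}\|+r_i .$$
In the first bound, $r_j$ is independent of the outcomes and $\|\omega_j\|^2\le p/s^2\lesssim\delta^2$. So $\mathbb E[\mathbf 1_{G_I}(g_j-b_{j,t})^2]\lesssim\delta^2$. In the second, $X_i$ is independent of $(G_I,g_I)$ and $p|I|/s^2\lesssim k$. Therefore
$$\mathbb E\big[\mathbf 1_G(\hat b_{i,t}-b_{i,t})^2\big]\lesssim k\delta^2\qquad\text{for all }i\in[N],\ t\in[T].\tag{B.1}$$

**3. Blips and target parameter.** Define $\|\cdot\|_*$ with $\mathcal J$ the family of sets $\mathcal I^d$ that the algorithm uses. The proof of Lemma 2 applies unchanged to $f=\tilde\gamma_\ell(d)$, with $\varepsilon$ the donors' errors at dates $t_j^*+\ell$ and zero elsewhere. The error $\eta$ in the input at lag $\ell$ consists of baseline errors and errors of lower-lag blips. By (B.1) and (A.3), the baseline errors have seminorm $O_p(\sqrt k\,\delta)$.

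Induction on $\ell$, as in SA A.3, gives $\|\check\gamma_\ell(d)-\tilde\gamma_\ell(d)\|_*=O_p(\sqrt k\,\delta L^{2\ell+2})$. Passing to coordinate $n$ costs a factor $\sqrt k$, and (B.1) bounds $\hat b_{n,T}-b_{n,T}$. The total error is $O_p(k\delta L^{2q+2})$. ∎
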